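# Stabilizing Linear Systems beyond the Small-Gain Condition: A Square-Root Law and Its Price in Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially observed linear system of order $n$ is the sum of an unstable component, of order $k$, and a stable component. If the gain of the stable component is below the robustness margin of the unstable one, it can be ignored, and a controller with $k$ states suffices. We ask how many states are needed when the gain exceeds the margin by a factor $\rho\ge2$. For single-input single-output systems the worst-case answer is $\min\{n,\sqrt{nk\log\rho}\}$, up to numerical constants. The upper bound needs no spectral gap and no decay of Hankel singular values. We also determine what robustness costs: keeping a fraction $1/\Gamma$ of the best possible margin takes order $\min\{n,\sqrt{nk\log\rho}+n\log\rho/\log\Gamma\}$. The upper bounds extend to multivariable systems, with an extra factor equal to the smaller of the numbers of inputs and outputs.

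## 1 Introduction

Large systems often have few unstable modes, and one would like to stabilize them using a small model and a small controller. Consider the linear time-invariant system
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{d_u}$ and $y_t\in\mathbb R^{d_y}$. Its transfer function splits as $G=F+\Delta$, where $F$ carries the $k$ unstable eigenvalues and $\Delta$ is stable.

Zhang, Nakahira and Qu [2025] learn only $F$ and treat $\Delta$ as modeling error. This requires $\|\Delta\|_\infty<\sigma$, where $\sigma$ is the largest additive perturbation that a controller for $F$ can tolerate. When this fails, they suggest retaining a larger component, of some order $\tilde k>k$.

However, $\sigma$ does not improve when stable modes are retained. If $\Delta$ is all-pass, no model of order below $n$ brings the error under $\sigma$. This suggests that the required order jumps from $k$ to $n$, and raises the question:

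*Once the small-gain condition fails, how many states must a reduced model, and the controller built on it, retain?*

**Contribution.** Let $\rho=\|\Delta\|_\infty/\sigma\geq 2$. For every single-input single-output (SISO) system we construct a reduced model and a stabilizing controller of order $O(\sqrt{nk\log\rho})$. The model reproduces $\Delta$ on one narrow band of frequencies, and the controller has low gain outside that band. The constant does not depend on the pole locations.

We prove a matching lower bound for all linear time-invariant controllers. We also show that the square root occurs for every SISO unstable component as soon as $\rho>1$. Finally, we find the whole trade-off between order and robustness. In particular, the smallest controllers are exponentially fragile in the worst case.

**Related Work.** The closest results concern the unstable component, controller order, and model reduction.

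*Stabilizing through the unstable component.* Glover [1986] identified $\sigma$ as a smallest Hankel singular value. Curtain and Glover [1986] stabilize large plants by combining the unstable component with a uniform approximation of the stable one, which relies on decay of the Hankel singular values. Hu et al. [2022], Werner and Peherstorfer [2022] and Zhang et al. [2025] use low-dimensional structure to reduce data requirements.

*Controller order.* Pole placement gives order $n-1$ for SISO plants [Brasch and Pearson, 1970]. This cannot be improved in general [Smith, 1986; Wang et al., 1997]. Recent work includes the complexity of output feedback stabilization [Ahmadi et al., 2026]. We know of no earlier bound that is sublinear in $n$ under a bound on $\rho>1$ alone. Fragile controllers were highlighted by Keel and Bhattacharyya [1997].

*Frequency-weighted reduction.* Weighting the model error by a closed-loop map is classical [Enns, 1984; Anderson and Liu, 1989]. Here the weight is chosen to make the reduction cheap. It is a Butterworth filter composed with a standard band transformation [Constantinides, 1970].

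*Function theory.* Our approximant uses the bases of Clark [1972] and an identity of the kind behind rational de la Vallée Poussin means [Rusak, 1979]. The lower bounds use Bernstein's comparison of derivatives [Rahman and Schmeisser, 2002] and rescaling limits of rational maps [Kiwi, 2015]. The scale $\sqrt{n\log\rho}$ also occurs in the theorem of Erdős and Turán [1950] on zeros of polynomials.

## 2 Problem Statement

**Notations.** We regard transfer functions as functions of $\zeta=1/z$. Write $\mathbb D$ for the open unit disc and $\mathbb T$ for its boundary. A rational matrix is *stable* if it has no pole in $|\zeta|\le1$, *proper* if it has none at $\zeta=0$, and *real* if its coefficients are real. Its order, or McMillan degree, is $\deg$. The norm $\|\cdot\|_\infty$ is the supremum of the spectral norm on $\mathbb T$. The symbols $\lesssim,\gtrsim,\asymp$ hide only numerical constants, and $d=\min(d_u,d_y)$.

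**The plant.** System (1) is real and minimal, with eigenvalues
$$|\lambda_1|\ge\dots\ge|\lambda_k|>1>|\lambda_{k+1}|\ge\dots\ge|\lambda_n|,\qquad 1\le k<n.$$
Both $F$ and $\Delta$ vanish at $\zeta=0$. A controller $u=Ky$ is real, rational and proper. Stabilization means well-posed internal stabilization.

**Goal.** Given $G$, we seek a stabilizing controller of the least order, possibly subject to a robustness requirement.

### 2.1 Background on robust stabilization

The *control sensitivity* of a loop is $R_K=K(I-GK)^{-1}$. Its additive robustness margin is $1/\|R_K\|_\infty$. Put
$$\mathcal R(G)=\{R\text{ real rational}:\ R,\ GR,\ RG,\ G+GRG\text{ are stable}\}.$$
We use three standard facts about proper plants [Zhou and Doyle, 1998].

- **(P1)** A well-posed loop is internally stable if and only if $R_K\in\mathcal R(G)$. Conversely, let $R\in\mathcal R(G)$, with $I+GR$ invertible at $\zeta=0$. Then $K=R(I+GR)^{-1}$ stabilizes $G$, with $R_K=R$ and $\deg K\le\deg G+\deg R$.
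- **(P2)** For real stable $E$, we have $\mathcal R(G+E)=\mathcal R(G)$, as one sees by expanding the products.
- **(P3)** Suppose $K$ stabilizes $\hat G$ with control sensitivity $R$, and $E$ is stable with $\|ER\|_\infty<1$. Then $K$ stabilizes $\hat G+E$ with control sensitivity $R(I-ER)^{-1}$.

Define
$$\frac1\sigma=\inf_{R\in\mathcal R(F)}\|R\|_\infty,\qquad \rho(G)=\frac{\|\Delta\|_\infty}{\sigma}.$$
The infimum is positive, since otherwise $F$ would be a uniform limit on $\mathbb T$ of the stable functions $F+FRF$. By (P2), $\sigma$ is also the best margin for $G$. The small-gain assumption of Zhang et al. amounts to $\rho(G)<1$.

## 3 Algorithm Idea

### 3.1 Concentrating the gain

Let $b$ be the Blaschke product with zeros $1/\lambda_1,\dots,1/\lambda_k$, normalized to be real. Then $bF$ is stable. If $R_0\in\mathcal R(F)$, and $\Psi$ is a real stable scalar function with $(\Psi-1)/b$ stable, then $\Psi R_0\in\mathcal R(F)$. Indeed,
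$$F+\Psi FR_0F=\Psi(F+FR_0F)-(\Psi-1)F.\tag{2}$$

Such a $\Psi$ equals $1$ at the unstable poles, so it cannot be small on all of $\mathbb T$. It can, however, be of size $1/\rho$ outside a band of relative width $1/J$, if it reaches $\rho^{O(J)}$ inside. This takes about $kJ\log\rho$ states.

### 3.2 Modeling one band

Outside the band, the loop gain through $\Delta$ is now small. Inside it, $\Delta$ must be modeled very accurately. Among $J$ disjoint bands, one contains only $O(n/J)$ of the degrees of freedom of $\Delta$. We retain those and approximate the effect of the others. Balancing $n/J$ against $kJ\log\rho$ gives the square root.

## 4 Algorithm

The inputs are $G$, a number $\rho\ge\max\{1,\rho(G)\}$, and an integer $J\ge2$. Set
$$L=\log(48\rho),\qquad M=\lceil4JL\rceil .$$

> **Algorithm 1: Stabilization through one band**
> 1. Select the least crowded of $J$ bands and form the weight $\Psi$ in (3).
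> 2. Form the approximation $T$ of $\Delta$ in (4).
> 3. Correct $T$ to a stable model $\hat\Delta$ and return the controller (5).

**Step 1: Choosing the band and the weight.** Let
$$\Theta(\zeta)=\prod_{i>k}\frac{\zeta-\bar\lambda_i}{1-\lambda_i\zeta},$$
and let $t_1,\dots,t_{2(n-k)}\in\mathbb T$ be the distinct solutions of $\Theta^2=1$. Put $\delta=\pi/(2J)$. For $j=1,\dots,J$, put $\theta_j=(2j-1)\delta$ and
$$X_j(\xi)=\frac{\cos\delta-\cos\theta_j}{2\sin\delta}\,\frac{1+\xi}{1-\xi}+\frac{\cos\delta+\cos\theta_j}{2\sin\delta}\,\frac{1-\xi}{1+\xi}.$$
Choose $\phi=X_j\circ b$ so that the band $\mathcal B=\{\zeta\in\mathbb T:|\phi(\zeta)|<1\}$ contains the fewest points $t_i$. Call their number $\nu$. Define
$$w(s)=\prod_{l=1}^M\frac{s+\omega_l}{s+\omega_l/2},\qquad \omega_l=e^{\mathrm i\pi(2l-1-M)/(2M)},\qquad \Psi=\frac{w\circ\phi}{w(\cot\delta)}.\tag{3}$$

**Step 2: Approximating the stable component.** In the Hardy space $H^2(\mathbb D)$, let $\mathcal K_a=H^2\ominus\Theta^aH^2$ for $a=1,2$. Let $\Pi$ be the orthogonal projection onto $\mathcal K_1$. Let $h_\zeta$ be the reproducing kernel of $\mathcal K_2$, and put $e_i=h_{t_i}/\|h_{t_i}\|^2$. For nonzero $f\in\mathcal K_2$, define
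$$\mathcal W(f)=\frac2{\|f\|^2}\int_{\mathbb T}\Delta\,(\Pi f)\,\bar f\ \frac{|dt|}{2\pi}.$$
Set $c_i=0$ if $t_i\in\mathcal B$. Otherwise set $c_i=\phi(t_i)^{-M}$, read as $0$ at a pole. For $\zeta\in\mathbb T$, put
$$\tilde v(\zeta)=\sum_i\frac{1-c_i\phi(\zeta)^M}{\zeta-t_i}\,e_i,\qquad T(\zeta)=\mathcal W(\tilde v(\zeta)).\tag{4}$$

**Step 3: Designing the controller.** The function $T$ is rational (Lemma 6.2). Write $\Psi T=Z_s+Z_u$, where $Z_u$ is the sum of the principal parts at the poles in $\mathbb D$. Let $S$ be the best stable approximation of $Z_u$ from Lemma G.1. Let $R_0\in\mathcal R(F)$ be as in Lemma G.2. Return
$$\hat\Delta=\frac{Z_s+S}{\Psi},\qquad R=\Psi R_0,\qquad K=R\big(I+(F+\hat\Delta)R\big)^{-1}.\tag{5}$$

## 5 Main Results

**Theorem 5.1.** *Algorithm 1 returns a stable $\hat\Delta$ and a controller $K$ that stabilizes both $F+\hat\Delta$ and $G$. The orders of $F+\hat\Delta$ and of $K$ are at most*
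$$d\left(\frac{4n}J+42\,kJ\log(48\rho)\right).$$
*In the loop with $G$, we have $\sigma\|R_K\|_\infty\le(48\rho)^{3J}$. In particular, $G$ has a stabilizing controller of order at most $48\,d\sqrt{nk\log(48\rho)}$.*

To state optimality, consider all SISO plants of order at most $n$ with $k$ unstable eigenvalues and $\rho(G)\le\rho$. Let $r^*(n,k,\rho,\Gamma)$ be the least $r$ such that each of them has a stabilizing controller with $\deg K\le r$ and $\sigma\|R_K\|_\infty\le\Gamma$. The value $\Gamma=\infty$ imposes no robustness requirement.

**Theorem 5.2.** *For all $n\ge2k$, $\rho\ge2$ and $2\le\Gamma\le\infty$,*
$$r^*(n,k,\rho,\Gamma)\asymp\min\left\{n,\ \sqrt{nk\log\rho}+\frac{n\log\rho}{\log\Gamma}\right\}.$$

The square root is not caused by an unusual choice of $F$.

**Theorem 5.3.** *Fix any SISO unstable component $F$ and any $\gamma>\sigma$. There are $c_1,c_2>0$, depending on $F$ and $\gamma$, such that for all large $\ell$ the least order of a controller stabilizing $F+\gamma z^{-\ell}$ lies between $c_1\sqrt\ell$ and $c_2\sqrt\ell$.*

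**Order against robustness.** Fix $k$ and $\rho\ge2$. In the worst case, keeping a constant fraction of the margin takes order $\Theta(n)$, and keeping a fraction $1/n$ takes order $\Theta(n/\log n)$. Controllers of order $O(\sqrt n)$ can keep only a fraction $e^{-\Omega(\sqrt n)}$.

**Comparison with enlarging the retained component.** In Theorem 5.3 every stable eigenvalue is zero. Yet, by Rouché's theorem, a stable $\hat\Delta$ with $\|\gamma\zeta^\ell-\hat\Delta\|_\infty<\sigma$ has $\ell$ zeros in $\mathbb D$. So every reduction certified by the unweighted small-gain test needs $\tilde k\ge n$. The saving in Theorem 5.1 comes from bounding the product $(\Delta-\hat\Delta)R$ instead of its two factors.

**Scope.** The plant is given, so these are bounds on order and not on sample complexity. We do not determine whether the factor $d$ is necessary, or the sharp worst-case dependence on $\rho$ as $\rho\downarrow1$.

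## 6 Proof Outline

**Proof Structure.** Steps 1–3 analyze the algorithm and prove Theorem 5.1. Step 4 is an inequality for polynomials, from which Theorem 5.3 follows. Step 5 completes Theorem 5.2. The five steps are proved in Appendices A–E.

**Step 1.** The weight is admissible and is small outside the band.

**Lemma 6.1.** *We have $\nu\le2n/J$ and $\deg\Psi\le2kM$. The functions $\Psi$, $1/\Psi$ and $(\Psi-1)/b$ are real and stable. On $\mathbb T$,*
$$|\Psi|\le2^Me^{-L},\qquad |\Psi|\min\{1,|\phi|^M\}\le\sqrt2\,e^{-L}.$$

**Step 2.** The approximation is accurate in the band and bounded everywhere.

**Lemma 6.2.** *The function $T$ extends to a real rational matrix with no pole on $\mathbb T$ and $\deg T\le2d(\nu+2kM)$. On $\mathbb T$,*
$$\|\Delta-T\|\le4\|\Delta\|_\infty\min\{1,|\phi|^M\}.$$

**Step 3.** Making the model stable at most doubles the weighted error.

**Lemma 6.3.** *The matrix $\hat\Delta$ is stable, $R\in\mathcal R(F)$, and $\|(\Delta-\hat\Delta)R\|_\infty\le1/2$.*

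**Step 4.** For our hard plants, a low-order controller leaves a long gap in the coefficients of the closed-loop polynomial. Define
$$\kappa_N(m)=\prod_{i=1}^m\frac{N+i}{N-i}\le\exp\frac{m(m+1)}{N-m}.$$

**Lemma 6.4.** *Let $1\le m<N$. Suppose $p,q$ are polynomials of degree at most $m$, and $q+\zeta^Np$ has no zero in $\mathbb D$.*

*(a) We have $|p(0)|\le\kappa_N(m)|q(0)|$.*

*(b) For fixed $r<1$, as $m^2/N\to0$, we have $|p|\le(1+o(1))|q|$ on $|\zeta|\le r$, uniformly in $p$ and $q$.*

**Step 5.** Fix $\gamma>1$ and an integer $\ell\ge1$. Put $g(\xi)=1/\xi+\gamma\xi^\ell$. For a real Blaschke product $b$ of degree $k$ with $b(0)\ne0$, define
$$G_b=g\circ b-g(b(0)).\tag{6}$$
This plant has order $k(\ell+1)$, with $F=1/b-1/b(0)$ and $\Delta=\gamma(b^\ell-b(0)^\ell)$.

**Proposition 6.5.** *There is such a $b$, with $|b(0)|\le1/3$, for which every controller stabilizing $G_b$ has order at least $km_0$, where*
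$$m_0=\max\left\{1,\ \tfrac14\min\{\ell,\sqrt{\ell\log\gamma}\}\right\}.$$

**Proposition 6.6.** *For every such $b$, a controller that stabilizes $G_b$ with $\|R_K\|_\infty\le\Gamma$ satisfies*
$$\deg K+k\ge\frac{k\ell\log\gamma}{6\log\big(\gamma\Gamma/(\sqrt\gamma-1)\big)}.$$

## 7 An Example

For one family the least order can be found almost exactly. Taking $b=(z-2)/(2z-1)$ in (6) gives
$$G(z)=\frac3{z-2}+\gamma\left[\Big(\frac{z-2}{2z-1}\Big)^\ell-2^{-\ell}\right].$$
Here $n=\ell+1$, $\sigma=1$, and every stable eigenvalue equals $1/2$.

**Proposition 7.1.** *For this plant the following hold.*

*(a) A stabilizing controller of order $m<\ell$ requires $\kappa_n(m+1)\ge\gamma$.*

*(b) If $m<n$ is odd and $\kappa_n(m)>\gamma$, there is a stabilizing controller of order at most $m$.*

*(c) If $\hat\Delta$ is stable of order $m<\ell$, and $\|(\Delta-\hat\Delta)R\|_\infty<1$ for some $R\in\mathcal R(F)$ of any order, then $\kappa_\ell(m)>\gamma$.*

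Since $\log\kappa_n(m)\sim m(m+1)/n$ for $m=o(n)$, the least order for fixed $\gamma$ is $(1+o(1))\sqrt{n\log\gamma}$. Part (c) gives the same lower bound for the retained model, even when controller order is unrestricted.

For instance, take $\gamma=2$ and $n=10{,}001$. Then $\log\kappa_n(82)<0.681<\log2<0.697<\log\kappa_n(83)$. The smallest stabilizing controller therefore has 82 or 83 states.

## A Proof of Step 1: The Band and the Weight

*Proof of Lemma 6.1.* The two coefficients in $X_j$ are nonnegative and sum to $X_j(0)=\cot\delta>0$. Hence $X_j$ is nonconstant, has degree at most two, and maps the closed disc into $\{\operatorname{Re}s\ge0\}\cup\{\infty\}$. On the circle,
$$X_j(e^{\mathrm i\theta})=\mathrm i\,\frac{\cos\delta\cos\theta-\cos\theta_j}{\sin\delta\sin\theta}.$$

For $0<\theta<\pi$, the inequality $|X_j(e^{\pm\mathrm i\theta})|<1$ says that $\cos(\theta+\delta)<\cos\theta_j<\cos(\theta-\delta)$. This forces $|\theta-\theta_j|<\delta$. Only $X_1$ is finite at $1$, and only $X_J$ is finite at $-1$. So the $J$ candidate bands are disjoint, and $\nu\le2n/J$.

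The function $w$ is real, its zeros and poles lie in the open left half-plane, and $w(\infty)=1$. Thus $\Psi$ and $1/\Psi$ are real and stable, of degree at most $2kM$. Moreover, $\Psi$ is a stable function of $b$ that equals $1$ at $b=0$. So $(\Psi-1)/b$ is stable.

For $s>0$,
$$\log w(s)=\sum_l\int_{1/2}^1\frac{s\operatorname{Re}\omega_l+t}{|s+t\omega_l|^2}\,dt\ge\frac{\sum_l\operatorname{Re}\omega_l}{2(s+1)}=\frac1{2(s+1)\sin(\pi/2M)}\ge\frac M{\pi(s+1)}.$$
Since $\cot\delta\le2J/\pi$, this gives $\log w(\cot\delta)\ge M/(4J)\ge L$.

Finally, for real $\eta$,
$$|w(\mathrm i\eta)|^2=\frac{\eta^{2M}+1}{\eta^{2M}+4^{-M}}.$$
This is at most $4^M$, and its product with $\min\{1,\eta^{2M}\}$ is at most $2$. Both bounds on $\Psi$ follow. ∎

## B Proof of Step 2: Approximation in the Band

*Proof of Lemma 6.2.*

**Exact reproduction.** The entries of $\Delta$ have denominator $\chi=\prod_{i>k}(1-\lambda_i\zeta)$ and numerators of degree at most $n-k$. By Lemma G.3, they multiply $\mathcal K_1$ into $\mathcal K_2$. Also $\Pi h_\zeta$ is the reproducing kernel of $\mathcal K_1$. So, for $\zeta\in\mathbb T$,
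$$\mathcal W(h_\zeta)=\frac{2\Delta(\zeta)\,(\Pi h_\zeta)(\zeta)}{\|h_\zeta\|^2}=\frac{2\Delta(\zeta)|\Theta'(\zeta)|}{2|\Theta'(\zeta)|}=\Delta(\zeta).\tag{7}$$

**Continuity.** Let $P_f$ be the orthogonal projection onto the line through $f$. For unit vectors $\alpha,\beta$, we have $\alpha^*\mathcal W(f)\beta=\operatorname{tr}(WP_f)$, where $W$ is the compression to $\mathcal K_2$ of $f\mapsto2(\alpha^*\Delta\beta)\Pi f$. Thus $\|W\|\le2\|\Delta\|_\infty$. The trace norm of $P_f-P_{\tilde f}$ is $2\sin\angle(f,\tilde f)$. Hence
$$\|\mathcal W(f)-\mathcal W(\tilde f)\|\le4\|\Delta\|_\infty\min\left\{1,\frac{\|f-\tilde f\|}{\|f\|}\right\}.\tag{8}$$

**The error.** The kernel formula gives $h_{t_i}(t_j)=0$ for $i\ne j$. So the $e_i$ form an orthogonal basis of $\mathcal K_2$, and
$$h_\zeta=\sum_ih_\zeta(t_i)e_i=\zeta\big(1-\overline{\Theta(\zeta)}^{\,2}\big)v(\zeta),\qquad v(\zeta)=\sum_i\frac{e_i}{\zeta-t_i}.$$
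By (7), $\mathcal W(v(\zeta))=\Delta(\zeta)$ for $\zeta\in\mathbb T\setminus\{t_i\}$. Since $|c_i|\le1$, orthogonality gives $\|v-\tilde v\|\le|\phi|^M\|v\|$. Now (8) proves the error bound at all but finitely many points of $\mathbb T$.

**The degree.** Write $\phi=\phi_1/\phi_2$ with coprime polynomials of degree at most $2k$. For $t_i\notin\mathcal B$, the polynomial $\phi_2^M-c_i\phi_1^M$ vanishes at $t_i$. Therefore
$$V(\zeta)=\phi_2(\zeta)^M\prod_{t_i\in\mathcal B}(\zeta-t_i)\cdot\tilde v(\zeta)$$
is a nonzero vector polynomial of degree at most $\nu+2kM$.

On $\mathbb T$, the function $T=\mathcal W(V)$ is a matrix trigonometric polynomial divided by a scalar one, both of degree at most $\nu+2kM$. So each row and each column of $T$ has order at most $2(\nu+2kM)$, which gives the degree bound. The error bound excludes poles on $\mathbb T$ and extends to all of $\mathbb T$ by continuity.

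**Real coefficients.** The involution $f(t)\mapsto\overline{f(\bar t)}$ preserves $\mathcal K_1$ and $\mathcal K_2$, commutes with $\Pi$, and conjugates $\mathcal W(f)$. It sends $\tilde v(\zeta)$ to $\tilde v(\bar\zeta)$, because $\phi$ is real and the points $t_i$ are closed under conjugation. Hence $T(\bar\zeta)=\overline{T(\zeta)}$. ∎

## C Proof of Step 3: Stability

*Proof of Lemma 6.3.* Lemma 6.1 and (2) show that $\hat\Delta$ is stable and $R\in\mathcal R(F)$. By Lemmas 6.1 and 6.2,
$$\|\Psi\Delta-Z_s-Z_u\|_\infty\le4\sqrt2\,\|\Delta\|_\infty e^{-L}\le\sigma/8.$$
Since $\Psi\Delta-Z_s$ is stable, the best stable approximation of $Z_u$ satisfies $\|Z_u-S\|_\infty\le\sigma/8$. Hence $\|\Psi(\Delta-\hat\Delta)\|_\infty\le\sigma/4$. Multiplying by $\|R_0\|_\infty\le2/\sigma$ gives the claim. ∎

*Proof of Theorem 5.1.* At $\zeta=0$ we have $G=0$. There $I+(F+\hat\Delta)R$ equals $I-(\Delta-\hat\Delta)R$, which is invertible. By (P1) and (P2), $K$ stabilizes $F+\hat\Delta$. By (P3) it stabilizes $G$, and
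$$\sigma\|R_K\|_\infty\le2\sigma\|R\|_\infty\le4\cdot2^Me^{-L}\le e^{3JL}.$$

Multiplying a $d_y\times d_u$ or $d_u\times d_y$ matrix by $\Psi^{\pm1}$ raises its order by at most $2dkM$. Also $\deg(Z_s+S)\le\deg Z_s+\deg Z_u=\deg(\Psi T)$. Therefore
$$\deg\hat\Delta\le2d\nu+8dkM,\qquad \deg R\le2dkM+2k.$$
Both orders in the theorem are at most
$$k+\deg\hat\Delta+\deg R\le d\,(4n/J+40kJL+13k).$$
Since $JL>7$, the stated bound follows.

If $n\ge4kL$, choose $J=\lfloor\sqrt{n/(kL)}\rfloor$, which gives order at most $48d\sqrt{nkL}$. Otherwise use the full-order controller $R_0(I+GR_0)^{-1}$. Its order is at most $n+2k\le6\sqrt{nkL}$. ∎

## D Proof of Step 4: Polynomials with a Gap

*Proof of Lemma 6.4.* Put $P=q+\zeta^Np$, $D=N+m$ and $j=m+1$. Let $P^*(\zeta)=\zeta^D\overline{P(1/\bar\zeta)}$. It has degree $D$, all its zeros lie in the closed disc, and $|P|\le|P^*|$ outside the disc.

For $|\alpha|<1$, the polynomial $P^*-\alpha P$ therefore has degree $D$ and all its zeros in the closed disc. By the Gauss–Lucas theorem, its $j$-th derivative has no zero outside that disc. Hence
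$$(P^*)^{(j)}\ne0\quad\text{and}\quad|P^{(j)}|\le|(P^*)^{(j)}|\qquad\text{for }|\zeta|>1.$$

Write $[a]=a(a-1)\cdots(a-m)$. In terms of the coefficients of $p$ and $q$, define
$$\hat p=\sum_i[N+i]\,p_i\zeta^i,\qquad \hat q=\sum_i[D-i]\,q_i\zeta^i.$$
Then $P^{(j)}=\zeta^{N-j}\hat p$ and $(P^*)^{(j)}=\zeta^{D-j}\overline{\hat q(1/\bar\zeta)}$. Also $\hat q(0)\neq0$. So $\hat q$ has no zero in $\mathbb D$, and $|\hat p|\le|\hat q|$ on $\mathbb T$. By the maximum principle,
$$|\hat p|\le|\hat q|\quad\text{on }\mathbb D.\tag{9}$$
At $\zeta=0$ this is (a), because $[D]/[N]=\kappa_N(m)$.

For (b), recall that a $\mathrm{Beta}(a,m+1)$ random variable has $s$-th moment $\prod_{l=0}^m\frac{a+l}{a+l+s}$ for $s>-a$. Let $U\sim\mathrm{Beta}(N,m+1)$ and $U'\sim\mathrm{Beta}(N-m,m+1)$. Comparing coefficients gives
$$[D]\,q(\zeta)=\mathbb E\,\hat q(\zeta/U),\qquad[N]\,p(\zeta)=\mathbb E\,\hat p(U'\zeta).$$

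Let $c=1/(1-r)$ and $|\zeta|\le r$. Factoring $\hat q$ and using Bernoulli's inequality, we obtain for $t>0$
$$\left|\frac{\hat q(t\zeta)}{\hat q(\zeta)}-1\right|\le(1+c|t-1|)^m-1\le\max\{t,1/t\}^{cm}-1.$$
By the moment formula, $\mathbb E\,U^{-cm}\le\mathbb E\,(U')^{-cm}=1+\epsilon$, where $\epsilon\to0$ as $m^2/N\to0$. Together with (9), this gives
$$[D]\,|q|\ge(1-\epsilon)|\hat q|,\qquad[N]\,|p|\le(1+\epsilon)|\hat q|.$$
Since $\kappa_N(m)\to1$, part (b) follows. ∎

*Proof of Theorem 5.3.* The upper bound is Theorem 5.1. Suppose that along a sequence $\ell\to\infty$ there are stabilizing controllers $K_\ell$ of order $o(\sqrt\ell)$.

Write $1/K_\ell-F=q/p$ with coprime polynomials of degree at most $m=\deg K_\ell+k$. The control sensitivity is
$$R_\ell=\frac p{q-\gamma\zeta^\ell p}.$$
It is stable and the fraction is reduced, so the denominator has no zero in $\mathbb D$. By Lemma 6.4(b), $\gamma|R_\ell|\le1+o(1)$ on every compact subset of $\mathbb D$. A subsequence converges locally uniformly to an analytic $R_\infty$ with real Taylor coefficients and $|R_\infty|\le1/\gamma$.

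In the SISO case, a real stable $R$ lies in $\mathcal R(F)$ exactly when $(R-R_0)/b^2$ is stable. These are $2k$ Hermite interpolation conditions inside $\mathbb D$. Every $R_\ell$ satisfies them by (P2), and hence so does $R_\infty$.

The Fejér means of $R_\infty$ are real polynomials bounded by $1/\gamma$ that converge to it locally uniformly. Add to each the polynomial of degree less than $2k$ that restores the interpolation conditions. These corrections are real and tend to zero. We obtain elements of $\mathcal R(F)$ with norm at most $1/\gamma+o(1)$, which contradicts $\gamma>\sigma$. ∎

## E Proof of Step 5: Lower Bounds

Put $N=\ell+1$. By (P2), $\mathcal R(G_b)=\mathcal R(1/b)$. This set consists of the real $R$ for which $R/b$ and $(1+R/b)/b$ are stable. It contains $-b$, and every member satisfies $R/b=-1$ at the zeros of $b$. Hence $\sigma=1$.

Let $K$ stabilize $G_b$. Write $1/K+g(b(0))=q/p$, with coprime polynomials of degree at most $\deg K$ in any Möbius coordinate that is finite on $\mathbb D$. Put
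$$\Phi=(1+\gamma b^N)p-bq.$$
Direct substitution gives
$$\frac{R_K}b=-\frac p\Phi,\qquad\frac{1+R_K/b}{b}=\frac{\gamma b^\ell p-q}{\Phi}.\tag{10}$$
Thus $p/\Phi$ and $q/\Phi$ are stable. By coprimeness, $\Phi$ has no zero in the region corresponding to $\mathbb D$.

**Lemma E.1.** *Suppose $p,q$ have degree at most $m$, and $(1+\gamma\xi^N)p-\xi q$ has no zero in $\mathbb D$. Then $m\ge m_0$. If $m<\ell$, then $\gamma\le\kappa_N(m+1)$.*

*Proof.* We have $p(0)\ne0$. If $m=0$, the product of the roots has modulus $1/\gamma<1$, which is impossible. So $m\geq1$.

If $m<\ell$, apply Lemma 6.4(a), with degree bound $m+1$, to $(p-\xi q)+\xi^N(\gamma p)$. This gives $\gamma\le\kappa_N(m+1)$. If moreover $m<\ell/4$, then
$$\log\gamma\le\frac{(m+1)(m+2)}{N-m-1}\le\frac{12m^2}{\ell}.$$
Hence $m\ge m_0$ in every case. ∎

*Proof of Proposition 6.5.* We place the unstable poles at widely separated scales, and show that each scale uses its own share of the controller. In the coordinate $s=(1-\zeta)/(1+\zeta)$, let
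$$b_\tau=\prod_{i=1}^k\frac{s-\alpha_i}{s+\alpha_i},\qquad\alpha_i=2\tau^{i-1},\quad\tau>1.$$
Its modulus at $\zeta=0$ lies in $(0,1/3]$.

Suppose that along a sequence $\tau\to\infty$ there are stabilizing controllers of order at most $m$, for an integer $m<km_0$. Let $p_\tau,q_\tau$ be their polynomials in $s$.

For each $i$, normalize the pair $(p_\tau(\alpha_is),q_\tau(\alpha_is))$ to have unit coefficient norm. Pass to a subsequence along which all $k$ pairs converge. Write the limits as $(f_ip^{(i)},f_iq^{(i)})$, with $f_i\ne0$ and $p^{(i)},q^{(i)}$ coprime. Put $m_i=\max\{\deg p^{(i)},\deg q^{(i)}\}$.

On $\operatorname{Re}s>0$, the functions $b_\tau(\alpha_is)$ converge locally uniformly to $\xi=\pm(s-1)/(s+1)$. By Hurwitz's theorem,
$$(1+\gamma\xi^N)p^{(i)}-\xi q^{(i)}$$
is either zero-free there or identically zero. In the first case, division by $(s+1)^{m_i}$ turns $p^{(i)},q^{(i)}$ into polynomials in $\xi$ of degree at most $m_i$. Lemma E.1 then gives $m_i\ge m_0$. In the second case $q^{(i)}/p^{(i)}=g(\xi)$, so $m_i=\ell+1\ge m_0$.

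Choose $a\in\mathbb C$ different from the values of all the $q^{(i)}/p^{(i)}$ at $0$ and $\infty$. Then $q^{(i)}-ap^{(i)}$ has $m_i$ zeros, all nonzero. By Hurwitz's theorem, for large $\tau$ the nonzero polynomial $q_\tau-ap_\tau$ has at least $m_i$ zeros with modulus within a fixed factor of $\alpha_i$. These $k$ annuli are eventually disjoint. So $m\ge\sum_im_i\ge km_0$, a contradiction. ∎

*Proof of Proposition 6.6.* Parametrize $\mathbb T$ by $\psi=\arg b$, which increases through an interval of length $2\pi k$. Let $\langle\cdot\rangle$ denote the mean in $\psi$. This is the average of the Poisson integrals at the zeros of $b$. Since $R_K/b=-1$ at those zeros, subharmonicity gives $\langle\log|R_K|\rangle\ge0$.

Write $1/R_K=1/K-G_b=\gamma(f-b^\ell)$, where $f$ has degree at most $m'=\deg K+k$. Then
$$\langle\log|1-fb^{-\ell}|\rangle\le-\log\gamma,\qquad|1-fb^{-\ell}|\ge\frac1{\gamma\Gamma}\quad\text{on }\mathbb T.\tag{11}$$

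Define $\hat f=f$ where $|f|\le1$, and $\hat f=1/\bar f$ elsewhere. This function is continuous and piecewise smooth on $\mathbb T$. It satisfies $|\hat f|\le1$ and $|1-\hat fb^{-\ell}|\le|1-fb^{-\ell}|$.

On $\mathbb T$, the real or imaginary part of a rational function of degree at most $m'$ takes almost every value at most $2m'$ times. So the real and imaginary parts of $\hat f$ take almost every value in $[-1,1]$ at most $4m'$ times. The total variation of $\hat f$ is therefore at most $16m'$. Integration by parts gives, for $j\geq1$,
$$\big|\langle\hat f^{\,j}e^{-\mathrm ij\ell\psi}\rangle\big|\le\frac{\operatorname{Var}(\hat f^{\,j})}{2\pi kj\ell}\le\frac{8m'}{\pi k\ell}.$$

Choose $t\in(0,1)$ with $1-t=(\sqrt\gamma-1)/(\gamma\Gamma)$, which is possible because $\Gamma\ge1$. By (11),
$$|1-t\hat fb^{-\ell}|\le\sqrt\gamma\,|1-fb^{-\ell}|.$$
Expanding the logarithm in its power series, we obtain
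$$\frac12\log\gamma\le-\langle\log|1-t\hat fb^{-\ell}|\rangle\le\frac{8m'}{\pi k\ell}\log\frac1{1-t}.$$
The claim follows because $16/\pi<6$. ∎

*Proof of Theorem 5.2.* **Upper bound.** The full-order controller has order at most $2n$ and $\sigma\|R_K\|_\infty\le2$. Note that $L\asymp\log\rho$, and put
$$J=\left\lfloor\min\left\{\sqrt{\frac n{kL}},\ \frac{\log\Gamma}{3L}\right\}\right\rfloor.$$
If $J<2$, the claimed expression is $\asymp n$, and the full-order controller suffices. Otherwise Theorem 5.1 meets the robustness requirement with order at most
$$46n/J\lesssim\sqrt{nkL}+nL/\log\Gamma.$$

**Lower bound.** Take $\gamma=3\rho/4$ and $\ell=\lfloor n/k\rfloor-1$. Then $k\ell\ge n/3$, $\log\gamma\ge\frac12\log\rho$ and $\sqrt\gamma-1>1/5$. The plant of Proposition 6.5 has order at most $n$, and $\rho(G_b)\le4\gamma/3=\rho$.

By that proposition, the order $m$ of any stabilizing controller satisfies
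$$m\ge k,\qquad m\gtrsim\min\{n,\sqrt{nk\log\rho}\}.$$
If $\Gamma$ is finite, Proposition 6.6 also gives
$$2m\ge m+k\gtrsim\min\{n,\ n\log\rho/\log\Gamma\}.$$
Together these prove the theorem. ∎

## F Proof of Proposition 7.1

Use the coordinate $\xi=b$, and note that $N=n$. Part (a) follows from (10) and Lemma E.1.

**(b)** Let $\mathcal E=\{0,\dots,m\}\cup\{N,\dots,N+m\}$, and define
$$P(\xi)=\sum_{e\in\mathcal E}\frac{\xi^e}{\prod_{e'\in\mathcal E\setminus\{e\}}(e-e')}.$$
This is a divided difference of $e\mapsto\xi^e$ on $2m+2$ nodes. So it vanishes to order at least $2m+1$ at $\xi=1$.

The symmetry $e\mapsto N+m-e$ gives $P=Q-\xi^NQ^*$, where $\deg Q=m$ and $Q^*(\xi)=\xi^mQ(1/\xi)$. The function $\xi^NQ^*/Q$ is unimodular on $\mathbb T$ and has winding number at least $N-m$. So $P$ has at least $N-m$ distinct zeros on $\mathbb T$. Counting the multiplicity at $1$, all $N+m$ zeros of $P$ lie on $\mathbb T$.

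The coefficient of $\xi^N$ in $P/P(0)$ is $(-1)^{m+1}\kappa_N(m)=\kappa_N(m)$. Choose $t\in(0,1)$ with $t^N\kappa_N(m)=\gamma$. Then
$$P(t\xi)/P(0)=q_1+\gamma\xi^Np,$$
where $p,q_1$ are real, have degree $m$, and satisfy $p(0)=q_1(0)=1$. With $q=(p-q_1)/\xi$, this polynomial is $\Phi$, and it has no zero in the closed disc. By (10) and (P1), $K=1/(q/p-g(b(0)))$ is a stabilizing controller of order at most $m$.

**(c)** Write $\Delta-\hat\Delta=(\gamma\xi^\ell p-q)/p$, where $p,q$ have degree at most $m$ and $p$ has no zero in the closed disc. Let $\mathsf M$ denote the geometric mean of the modulus on $|\xi|=1$. Then $\mathsf M(p)=|p(0)|$. Also $\mathsf M(R)\ge1$, because $R/\xi=-1$ at $0$. The hypothesis therefore gives
$$\mathsf M(\gamma\xi^\ell p-q)<|p(0)|.$$

Differentiate $m+1$ times. In the notation of Appendix D, the lowest nonzero coefficient becomes $\gamma[\ell]p(0)$. Jensen's formula and Lemma G.4 give $\gamma[\ell]<[\ell+m]$, that is, $\gamma<\kappa_\ell(m)$. ∎

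## G Additional Helper Lemmas

**Lemma G.1** (Rational Nehari theorem; Glover [1984], after a bilinear change of variable). *Let $Z$ be a real rational matrix with all its poles in $\mathbb D$. The minimum of $\|Z-S\|_\infty$ over stable $S$ is attained by a real $S$ with $\deg S\le\deg Z$.*

**Lemma G.2.** *There is $R_0\in\mathcal R(F)$ with $\|R_0\|_\infty\le2/\sigma$ and $\deg R_0\le2k$.*

*Proof.* Whenever a strict closed-loop $H_\infty$ bound is achievable, it is achievable by a controller of at most the plant's order [Gahinet and Apkarian, 1994]. Apply this to the map from measurement noise to the input of $F$. The resulting loop has at most $2k$ states. ∎

**Lemma G.3** (Finite-dimensional model spaces; Garcia et al. [2016]). *For $a=1,2$,*
$$\mathcal K_a=\{p/\chi^a:\deg p<a(n-k)\}.$$
*The reproducing kernel of $\mathcal K_a$ at $\zeta\in\mathbb T$ is*
$$t\mapsto\frac{1-\overline{\Theta(\zeta)}^{\,a}\Theta(t)^a}{1-\bar\zeta t},$$
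*and its squared norm is $a|\Theta'(\zeta)|>0$.*

**Lemma G.4** (Mahler [1961]). *A polynomial $P$ of degree at most $D$ satisfies $\mathsf M(P')\le D\,\mathsf M(P)$.*
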